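\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Mean-field BSDE and law invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which scalar mean-field backward stochastic differential equations are law-invariant, in the sense that they are solvable for bounded data and their initial value is a continuous function of the terminal law. The drivers are deterministic, continuous in time, at most quadratic in $z$, and regular in $y$ and in the law $\mu$ of $Y$. A driver that vanishes at $z=0$ is law-invariant if and only if it equals $a(y,\mu)|z|^2$, where $-2a$ is the Arrow--Pratt coefficient of the local utility of a regular certainty equivalent. Every regular certainty equivalent occurs, whereas only expected utility occurs without the mean-field term. We also treat drivers whose value at $z=0$ has linear growth. Among drivers that vanish at $z=0$ and depend on $\mu$ only through its mean, the law-invariant and translation-invariant risk measures form an explicit two-parameter extension of the entropic family.
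\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\noindent A mean-field backward stochastic differential equation (MF-BSDE) has the form
\begin{equation}\label{bsde}
\left\{
\begin{array}{ll}
dY_t&=-g(t,Y_t,Z_t,N_t)\,dt+Z_t\,dB_t,\quad t\in[0,T],\\
Y_T&=\xi,
\end{array}\right.
\end{equation}
where $N_t=\cL(Y_t)$ is the law of $Y_t$. Such equations go back to Buckdahn, Djehiche, Li and Peng \cite{BDLP} and Buckdahn, Li and Peng \cite{BLP}. Agram and Choutri \cite{AC} study their optimal control and use $\varphi_t(\xi)=-Y_t$ as a dynamic risk measure, with a driver that discounts both $Y_t$ and $E[Y_t]$. The dynamics of \eqref{bsde} depend on laws. We ask when the risk $\varphi_0(\xi)$ itself depends only on the law of $\xi$.

Without the mean-field term, the answer is very restrictive. Kupper and Schachermayer \cite{KS} showed, in discrete time, that relevant, law-invariant and time-consistent conditional risk measures are essentially entropic. For BSDEs, Xu, Xu and Zhou \cite{XXZ} found sufficient conditions for law invariance, and Bensaid, Dumitrescu, Matoussi and Sabbagh \cite{BDMS} recently proved them necessary. In particular, a driver that vanishes at $z=0$ is law-invariant only if it is $k(y)|z|^2$, and then $Y_0$ is an expected utility certainty equivalent. Beiglb\"ock, Pesenti and Sylvestre \cite{BPS} obtain a larger class by weakening law invariance to adapted law invariance. To our knowledge, the question has not been studied for \eqref{bsde}.

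Our aim is to give sufficient and necessary conditions in the mean-field case. We work with bounded solutions and with deterministic drivers satisfying (A1)--(A3) below. Law invariance will include solvability and continuity of $Y_0$ in the law of $\xi$ (Definition \ref{def:LI}). For drivers that vanish at $z=0$, we obtain a bijection
\[
V\ \longleftrightarrow\ g(y,z,\mu)=\frac{u_\mu''(y)}{2u_\mu'(y)}\,|z|^2,
\qquad Y_0=V(\cL(\xi)),
\]
between regular certainty equivalents $V$ (Definition \ref{def:index}) and law-invariant drivers. Here $u_\mu$ is the local utility of $V$ at $\mu$, in the sense of Machina \cite{M82}. In the necessary part we assume neither that $V$ has a local utility nor that it is monotone; both are conclusions. For general drivers, $V$ has to be transported along the flow of \eqref{bsde} with $Z=0$ (Theorems \ref{thm:suff} and \ref{thm:nec}). Unlike \cite{BDMS}, we do not treat random drivers. On the other hand, we need no regularity in $z$. The zero-one law and the comparison theorem, which are used in \cite{BDMS}, fail for \eqref{bsde} in general, so our proof is different.

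It follows that every continuous, normalized, law-invariant monetary risk measure is a locally uniform limit of risk measures $\varphi_0$ generated by law-invariant MF-BSDEs. Some rigidity returns if the driver vanishes at $z=0$ and sees the law only through $E[Y_t]$. The law-invariant and translation-invariant risk measures are then exactly
\begin{equation}\label{family}
\varphi_0(\xi)=\frac1\gamma\log\Big(\theta E[e^{-\gamma\xi}]+(1-\theta)e^{-\gamma E[\xi]}\Big),
\qquad\gamma\neq0,\ \theta\in[0,1].
\end{equation}

Two ideas from decision theory are close to ours. In the stochastic differential utility of Duffie and Epstein \cite{DE}, the coefficient of $|Z|^2$ is also a local Arrow--Pratt coefficient, but it is evaluated at the Dirac mass $\delta_{Y_t}$ instead of $N_t$. Machina \cite{M89} observed that non-expected utility can be dynamically consistent if conditional evaluations depend on outcomes that did not occur. This is the role of $N_t$ here.

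Existence for quadratic BSDEs is due to Kobylanski \cite{Kob}, and drivers $k(y)|z|^2$ are treated by a change of scale in \cite{BEO}. Hao, Hu, Tang and Wen \cite{HHTW} solve quadratic MF-BSDEs whose Lipschitz constant in $(y,\mu)$ grows at most linearly in $|z|$. This excludes our drivers, so we prove the well-posedness that we need.

Section 2 contains the definitions and three lemmas. Section 3 proves well-posedness and then the sufficient and necessary conditions. Section 4 applies them to risk measures, ending with the discounted driver of \cite{AC}.

\section{Generalities}

\noindent Let $B$ be a $d$-dimensional Brownian motion on $(\Omega,\cF,P)$, with augmented filtration $(\cF_t)_{t\in[0,T]}$. We use the following notation.
\begin{itemize}
\item $\cP_R$ is the set of probability measures on $[-R,R]$, and $\cP=\bigcup_R\cP_R$. We write $\langle f,\mu\rangle=\int f\,d\mu$, $\bar\mu$ for the mean of $\mu$, and $\preceq$ for first order stochastic dominance.
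\item $W$ is the Wasserstein distance of order one. The space $(\cP_R,W)$ is compact, and $|\langle f,\nu-\mu\rangle|\le \mathrm{Lip}(f)W(\mu,\nu)$. The Fourier norm used in \cite{AC,AO} satisfies $\|\mu-\nu\|\le CW(\mu,\nu)$, so functions that are Lipschitz for that norm are Lipschitz for $W$.
\item A function of $(t,y,\mu)$ is \emph{continuous}, or \emph{locally Lipschitz}, if it is so on $[0,T]\times[-R,R]\times\cP_R$ for each $R$.
\item A \emph{solution} on an interval $I$ is a pair $(Y,Z)$ satisfying the dynamics in \eqref{bsde} on $I$, with $Y$ bounded, continuous and adapted, $Z$ progressive, and $E\int_I|Z_s|^2ds<\infty$.
\end{itemize}

Let $g:[0,T]\times\R\times\R^d\times\cP\to\R$ be Borel, and put $h(t,y,\mu):=g(t,y,0,\mu)$. All drivers in this paper satisfy the following assumptions.
\begin{itemize}
\item[(A1)] For each $R$ there are a constant $C_R$ and a modulus of continuity $\varpi_R$ such that, for $|y|,|y'|\le R$ and $\mu,\mu'\in\cP_R$, we have $|g(t,y,z,\mu)|\le C_R(1+|z|^2)$ and
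\begin{multline*}
|g(t,y,z,\mu)-g(t',y',z,\mu')|\\
\le(1+|z|^2)\big(\varpi_R(|t-t'|)+C_R|y-y'|+C_RW(\mu,\mu')\big).
\end{multline*}
\item[(A2)] There is $L_0>0$ such that $|h(t,y,\mu)|\le L_0(1+R)$ for all $R\geq0$, $|y|\le R$ and $\mu\in\cP_R$.
\item[(A3)] For each $z$, the derivative $\partial_y(g-h)$ exists and is continuous in $(t,y,\mu)$.
\end{itemize}

\begin{definition}\label{def:LI}
The driver $g$ is \emph{law-invariant} if
\begin{enumerate}[(i)]
\item for all $t\in(0,T]$ and $\eta\in L^\infty(\cF_t)$ there is a solution on $[0,t]$ with $Y_t=\eta$;
\item there is a continuous $V:\cP\to\R$ such that $Y_0=V(N_T)$ for every solution on $[0,T]$.
\end{enumerate}
\end{definition}

Uniqueness is not assumed. Continuity of $V$ is automatic if $Y_0$ is stable under bounded a.s.\ convergence of $\xi$, as it is for Lipschitz drivers. To see this, represent all laws as quantile functions of one uniform variable.

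By (A1)--(A2), the \emph{noise-free equation} $\dot Y_t=-h(t,Y_t,\cL(Y_t))$ has unique global solutions in $L^\infty$, in both time directions. Let $\Phi_{s,t}:\cP\to\cP$ send the law at time $s$ to the law at time $t$. By Gronwall's lemma, $\Phi_{s,t}$ maps $\cP_R$ into some $\cP_{R'}$, uniformly in $s,t$, and is continuous in $(s,t,\mu)$. Moreover $\Phi_{t,0}\delta_y=\delta_{\chi_t(y)}$, where $\chi_t$ is increasing and bi-Lipschitz on each $[-R,R]$, uniformly in $t$.

For a locally Lipschitz $a:\R\times\cP\to\R$, define $u_\mu$ by
\begin{equation}\label{scale}
u_\mu''(y)=2a(y,\mu)u_\mu'(y),\qquad u_\mu(0)=0,\quad u_\mu'(0)=1.
\end{equation}
Then $u'_\mu(y)$ is positive and locally Lipschitz in $(y,\mu)$. If $a$ also depends on $t$, we write $u_{t,\mu}$.

\begin{definition}\label{def:index}
Let $a$ be locally Lipschitz with $\partial_ya$ continuous. A function $V:\cP\to\R$ \emph{has index $a$} if for each $R$ there is $C\ge1$ such that, for all $\mu,\nu\in\cP_R$,
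\begin{equation}\label{index}
\big|V(\nu)-V(\mu)-c\,\langle u_\mu,\nu-\mu\rangle\big|\le C\,W(\mu,\nu)^2
\end{equation}
for some $c=c(\mu,\nu)\in[1/C,C]$. A \emph{regular certainty equivalent} is a function $V$ that has an index and satisfies $V(\delta_y)=y$ for all $y$.
\end{definition}

This is an ordinal form of Machina's smoothness condition; compare \cite{Al}. It implies that $V$ is locally Lipschitz. Recall that $U$ is a \emph{linear derivative} of $V$ if
\[
V(\nu)-V(\mu)=\int_0^1\langle U_{\mu_r},\nu-\mu\rangle\,dr,\qquad\mu_r:=\mu+r(\nu-\mu).
\]

\begin{lemma}\label{lem:index}
\begin{enumerate}[(a)]
\item Suppose that $V$ has a linear derivative with $U'>0$, with $U',U''$ locally Lipschitz in $(y,\mu)$, and with $U'''$ continuous. Then $V$ has index $U''/(2U')$.
\item Suppose that $V$ has index $a$. If $\mu,\nu\in\cP_R$ and $\langle u_{\mu_r},\nu-\mu\rangle\ge\beta\ge0$ for all $r\in[0,1]$, then $V(\nu)-V(\mu)\ge\beta/C$. In particular, $V$ is nondecreasing for $\preceq$.
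\item Suppose that $V$ has index $a$, and fix $\mu$. Let $f$ be continuous and satisfy $\langle f,\sigma-\mu\rangle=0$ for every $\sigma\in\cP$ such that $V(\mu+\eps(\sigma-\mu))-V(\mu)=o(\eps)$. Then $f$ is an affine function of $u_\mu$. In particular, the index is unique.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $|\langle U_{\mu_r}-U_\mu,\nu-\mu\rangle|\le CW(\mu,\nu)^2$ and $U_\mu=U_\mu(0)+U_\mu'(0)u_\mu$. Take $c=U'_\mu(0)$.

(b) Cut the segment into $k$ equal parts. By \eqref{index}, each increment of $V$ is at least $\beta/(Ck)-O(k^{-2})$. Sum and let $k\to\infty$.

(c) Put $f_0=u_\mu-\langle u_\mu,\mu\rangle$ and $f_1=f-\langle f,\mu\rangle$. By \eqref{index}, $\langle f_0,\sigma\rangle=0$ implies $\langle f_1,\sigma\rangle=0$. The function $f_0$ is strictly increasing and changes sign. Two-point laws $\sigma$ give $f_1(x)/f_0(x)=f_1(y)/f_0(y)$ whenever $f_0(x)<0<f_0(y)$. Hence $f_1$ is a multiple of $f_0$. This applies in particular to the function \eqref{scale} built from a second index.
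\end{proof}

\begin{example}\label{ex}
By Lemma \ref{lem:index}(a), the following are regular certainty equivalents.
\begin{enumerate}
\item Expected utility: $V(\mu)=u^{-1}(\langle u,\mu\rangle)$, with $u\in C^3$ and $u'>0$. The index is $u''/(2u')$.
\item Shortfall \cite{FS}: $V(\mu)$ solves $\langle\ell(\cdot-V(\mu)),\mu\rangle=0$, with $\ell\in C^3$, $\ell'>0$ and $\ell(0)=0$. Here $U_\mu(y)=\ell(y-V(\mu))/\langle\ell'(\cdot-V(\mu)),\mu\rangle$, so the index is $\frac12(\log\ell')'(y-V(\mu))$.
\item $V(\mu)=-\gamma^{-1}\log S$, where $S=\theta\langle e^{-\gamma\,\cdot},\mu\rangle+(1-\theta)e^{-\gamma\bar\mu}$, $\gamma\ne0$ and $\theta\in[0,1]$. Here $U'_\mu(y)=(\theta e^{-\gamma y}+(1-\theta)e^{-\gamma\bar\mu})/S$, so the index is
\begin{equation}\label{logistic}
a_{\gamma,\theta}(y,\mu)=-\frac{\gamma\theta}{2\big(\theta+(1-\theta)e^{\gamma(y-\bar\mu)}\big)}.
\end{equation}
\end{enumerate}
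\end{example}

In \cite{AC,AO}, the chain rule along a flow of laws rests on its absolute continuity in the Fourier norm. For $W$ we use the following substitute.

\begin{lemma}\label{lem:qv}
Let $dY_s=\Gamma_sds+Z_sdB_s$ on $[0,T]$, with $Y_0\in\R$ and $E\int_0^T(|\Gamma_s|+|Z_s|^2)ds<\infty$. Then $\sum_iW(N_{t_i},N_{t_{i+1}})^2\to0$ along the dyadic partitions of $[0,T]$.
\end{lemma}

\begin{proof}
Fix an integer $K\geq1$ and a bounded adapted $Z'$ that is constant on the intervals of some dyadic partition. Take a finer dyadic partition, of mesh $\eps$, and put $r=t_{i-K}$. Except for a bounded number of indices $i$, whose contribution tends to zero, we have $i\geq K$ and $Z'=Z'_r$ on $[r,t_{i+1})$.

For $s\in\{t_i,t_{i+1}\}$, the variable $Y_r+Z'_r\cdot(B_s-B_r)$ has the law of $Y_r+\sqrt{s-r}\,Z'_r\cdot G$, where $G$ is an independent standard Gaussian vector. Using the same $G$ at both times, we get
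\[
W(N_{t_i},N_{t_{i+1}})\le\sqrt{\frac\eps K}\,\|Z'_r\|_{L^2}+2E\int_r^{t_{i+1}}|\Gamma_s|ds+2\Big(E\int_r^{t_{i+1}}|Z_s-Z_s'|^2ds\Big)^{1/2}.
\]
The squares of the middle terms have a sum tending to zero. Hence
\[
\limsup_{\eps\to0}\sum_iW(N_{t_i},N_{t_{i+1}})^2\le\frac3KE\int_0^T|Z_s'|^2ds+12(K+1)E\int_0^T|Z_s-Z_s'|^2ds.
\]
Let $Z'\to Z$ in $L^2$, and then $K\to\infty$.
\end{proof}

We also record two standard estimates for quadratic equations.

\begin{lemma}\label{lem:bmo}
Let $dY_s=\Gamma_sds+Z_sdB_s$ on $I=[t_0,t_1]$, with $|Y|\le R$, $|\Gamma|\le L(1+|Z|^2)$ and $Z$ square integrable. Put $\eta=Y_{t_1}$ and $\eta_s=E[\eta|\cF_s]$. There is $C=C(R,L)$ such that, for stopping times $s$ in $I$,
\begin{align}
E\Big[\int_s^{t_1}|Z_r|^2dr\,\Big|\,\cF_s\Big]&\le CE\big[|\eta-Y_s|\,\big|\,\cF_s\big]+C|I|,\label{bmo1}\\
|Y_s-\eta_s|&\le CE\big[|\eta-\eta_s|\,\big|\,\cF_s\big]+C|I|.\label{bmo2}
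\end{align}
In particular, $\int Z\,dB$ is a BMO martingale whose norm is bounded in terms of $R,L,T$.
\end{lemma}

\begin{proof}
Let $K=2L+2$. The drift of $e^{KY}$ is at least $Ke^{KY}(|Z|^2-L)$, which gives \eqref{bmo1}. The processes $e^{K(\pm Y_s+Ls)}$ are submartingales, so
\[
\pm(Y_s-\eta_s)\le K^{-1}\log E[e^{\pm K(\eta-\eta_s)}|\cF_s]+L|I|.
\]
Since $\log x\le x-1$ and $|\eta-\eta_s|\le2R$, this gives \eqref{bmo2}.
\end{proof}

\section{Law invariance problem}

\noindent The drivers that will appear are those of the form
\begin{equation}\label{form}
g(t,y,z,\mu)=h(t,y,\mu)+a(t,y,\mu)|z|^2.
\end{equation}
For such a driver, (A1) and (A3) show that $a$ and $\partial_ya$ are continuous, and that $a$ is locally Lipschitz in $(y,\mu)$, uniformly in $t$. No growth condition is imposed on $a$. Below, $C$ denotes constants whose value may vary.

\begin{proposition}\label{prop:wp}
Assume (A1)--(A3) and \eqref{form}. For all $t\in(0,T]$ and $\xi\in L^\infty(\cF_t)$ there is a unique solution on $[0,t]$ with $Y_t=\xi$.
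\end{proposition}

\begin{proof}
We may take $t=T$. Put $R_s=(1+\|\xi\|_\infty)e^{L_0(T-s)}-1$ and $R=R_0$. Constants depend only on $g,T,R$.

\emph{Step 1: the frozen equation.} Let $I=[t_0,t_1]$, and let $\eta$ be $\cF_{t_1}$-measurable with $|\eta|\le R_{t_1}$. Let $m:I\to\cP_R$ be continuous, with $m_s\in\cP_{R_s}$. Consider the BSDE on $I$ with terminal value $\eta$ and driver $g(s,[y]_s,z,m_s)$, where $[y]_s$ is the projection of $y$ on $[-R_s,R_s]$. A BSDE with bounded terminal value and a continuous driver bounded by $C(1+|z|^2)$ has a bounded solution \cite[Theorem 2.3]{Kob}. Let $(Y,Z)$ be any such solution.

By Lemma \ref{lem:bmo}, $\int aZ\,dB$ is BMO, so its stochastic exponential is a uniformly integrable martingale \cite[Theorem 2.3]{Kaz}. Girsanov's theorem removes the term $a|Z|^2$, and (A2) gives
\[
|Y_s|\le R_{t_1}+L_0\int_s^{t_1}(1+R_r)dr=R_s.
\]
Thus the projection is inactive. The same change of measure and Gronwall's lemma show that every solution of \eqref{bsde} satisfies $|Y_s|\le R_s$.

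Suppose now that, for some $\delta\le1$,
\begin{equation}\label{short}
|I|\le\delta,\qquad\|\eta-E[\eta|\cF_{t_0}]\|_{L^2}\le\delta.
\end{equation}
Then \eqref{bmo2} gives $E|Y_s-\eta|\le C_*\delta$ on $I$, with $C_*$ independent of $m$. Next, \eqref{bmo1} gives $E\int_I|Z_s|^2ds\le C\delta$, and hence
\begin{equation}\label{energy}
E\Big(\int_I|Z_s|^2ds\Big)^2=2E\int_I|Z_s|^2E\Big[\int_s^{t_1}|Z_r|^2dr\Big|\cF_s\Big]ds\le C\delta.
\end{equation}
Put $\nu=\cL(\eta)$. Let $\cK$ be the set of flows $m$ as above with $\sup_IW(m_s,\nu)\le C_*\delta$. It is complete for the uniform distance. It contains the constant flow $\nu$ and the flow of laws of every frozen solution.

\emph{Step 2: contraction.} Let $u=u_{t_1,\nu}$ and $\zeta=u'(Y)Z$. Then
\[
du(Y_s)=-\big[u'(Y_s)h(s,Y_s,m_s)+b(s,Y_s,m_s)|\zeta_s|^2\big]ds+\zeta_sdB_s,
\]
where $b(s,y,\mu)=(a(s,y,\mu)-a(t_1,y,\nu))/u'(y)$. The functions $a$ and $\partial_ya$ are uniformly continuous on compact sets. So for $m\in\cK$ and $|y|\le R$ we have $(|b|+|\partial_yb|)(s,y,m_s)\le\eps$, where $\eps=\eps(\delta)\to0$ as $\delta\to0$, uniformly in $t_1$ and $\nu$.

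Take frozen solutions $(Y,Z)$ and $(Y',Z')$ for $m,m'\in\cK$. Put $\Delta=u(Y)-u(Y')$ and $w=\sup_IW(m_s,m'_s)$. The difference $\Gamma$ of the two transformed drivers satisfies
\[
|\Gamma|\le C|\Delta|+C\eps|\Delta||\zeta'|^2+\eps(|\zeta|+|\zeta'|)|\zeta-\zeta'|+Cw(1+|\zeta'|^2).
\]
It\^o's formula for $\Delta^2$ and the Burkholder--Davis--Gundy inequality give
\[
D^2:=E\sup_I\Delta^2+E\int_I|\zeta-\zeta'|^2ds\le CE\int_I|\Delta\Gamma|\,ds.
\]
Integrating by parts against the running maximum of $\Delta^2$ and using the BMO bound, we have
\[
E\int_I\Delta^2(|\zeta|^2+|\zeta'|^2)ds\le CE\sup_I\Delta^2.
\]
Together with the Cauchy--Schwarz inequality and \eqref{energy}, this yields
\[
D^2\le C(\delta+\eps)D^2+C\sqrt\delta\,wD.
\]
For small $\delta$ we obtain $D\le C\sqrt\delta\,w$. Thus there is $\delta>0$, depending only on $g,T,R$, for which the frozen solution is unique and $m\mapsto(\cL(Y_s))_{s\in I}$ is a contraction of $\cK$. By Step 1, the mean-field equation on $I$ then has exactly one solution.

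\emph{Step 3: iteration.} Start from $t_1=T$. Given $t_1>0$ and $\eta=Y_{t_1}$, let $t_0\geq0$ be the smallest time for which \eqref{short} holds. We have $t_0<t_1$, because Brownian martingales are continuous. Solve on $I$ and repeat. At each step, either $t_0=0$, or $|I|=\delta$, or
\[
\delta^2=\|\eta-E[\eta|\cF_{t_0}]\|_{L^2}^2\le E|Y_{t_1}-Y_{t_0}|^2\le CE\int_I(1+|Z_s|^2)ds.
\]
The last inequality follows from It\^o's formula and $|Y|\le R$. By \eqref{bmo1}, the pasted solution satisfies $E\int|Z_s|^2ds\le C$, whatever the number of steps. So time $0$ is reached after finitely many steps.
\end{proof}

\subsection{Sufficient conditions for law invariance}

\begin{theorem}\label{thm:suff}
Assume (A1)--(A3) and the following condition.
\begin{itemize}
\item[(C)] The driver has the form \eqref{form}, and there is a regular certainty equivalent $V_0$ such that $V_t:=V_0\circ\Phi_{t,0}$ has index $a(t,\cdot,\cdot)$ for every $t\in[0,T]$, with constants in \eqref{index} independent of $t$.
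\end{itemize}
Then $g$ is law-invariant, and every solution on $[0,T]$ satisfies $Y_0=V_t(N_t)$ for all $t$.
\end{theorem}

\begin{proof}
Solvability is Proposition \ref{prop:wp}. Let $(Y,Z)$ be a solution, and let $s<t$ be consecutive points of a dyadic partition. Let $\tilde Y$ solve the noise-free equation with $\tilde Y_s=Y_s$, and put $\tilde N_r=\cL(\tilde Y_r)$. All these processes are bounded by one constant $R$. Since $V_s(N_s)=V_t(\tilde N_t)$, inequality \eqref{index} with $u=u_{t,N_t}$ gives
\[
|V_t(N_t)-V_s(N_s)|\le C|\langle u,N_t-\tilde N_t\rangle|+CW(N_s,N_t)^2+C(t-s)^2.
\]
By It\^o's formula and \eqref{scale},
\begin{align*}
\langle u,N_t-\tilde N_t\rangle={}&E\int_s^tu'(Y_r)\big[a(t,Y_r,N_t)-a(r,Y_r,N_r)\big]|Z_r|^2dr\\
&+E\int_s^t\big[u'(\tilde Y_r)h(r,\tilde Y_r,\tilde N_r)-u'(Y_r)h(r,Y_r,N_r)\big]dr.
\end{align*}
The map $r\mapsto Y_r$ is uniformly continuous in $L^1$. So the right side is bounded by $o(1)E\int_s^t(1+|Z_r|^2)dr$, uniformly over the partition, as the mesh tends to zero. Sum over the partition and use Lemma \ref{lem:qv}. We find that $V_t(N_t)$ is constant on dyadic times, and then on $[0,T]$ by continuity. Its value at $0$ is $V_0(\delta_{Y_0})=Y_0$.
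\end{proof}

\subsection{Necessary conditions for law invariance}

\noindent We will test law invariance on solutions in which the noise acts only on a given event.

\begin{lemma}\label{lem:fwd}
Let $R>0$, $t<T$ and $t'=\min\{T,\,t+1/(L_0(R+2))\}$. Let $A\in\cF_t$ and $z\ne0$, and let $\eta$ be $\cF_t$-measurable with $|\eta|\le R$. There is a solution on $[t,t']$ with $Y_t=\eta$, $|Y|\le R+1$ and
\[
Z_s=z\,\mathbf 1_A\mathbf 1_{\{s<\tau\}},\qquad\tau=\inf\{s\ge t:|Y_s|\ge R\}\wedge t'.
\]
\end{lemma}

\begin{proof}
Truncate the variable $y$ in $g$ at $\pm(R+1)$. Given a continuous $m:[t,t']\to\cP_{R+1}$, let $X$ solve
\[
dX_s=-g(s,X_s,z,m_s)ds+z\,dB_s,\qquad X_t=\eta.
\]
On $A$, put $Y=X$ until $|X|$ reaches $R$. After that time, and on $A^c$ starting from $\eta$, let $\dot Y_s=-h(s,Y_s,m_s)$. Then $|Y|\le R+1$ by (A2). The flow $s\mapsto\cL(Y_s)$ is $\frac12$-H\"older, with a constant independent of $m$.

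If $m^k\to m$ uniformly, then $X^k\to X$ uniformly, almost surely. The drift of $X$ is bounded and $z\ne0$, so on $\{\tau<t'\}\cap A$ the process $X$ leaves $[-R,R]$ immediately after $\tau$. Hence the stopping times converge, and so do the processes $Y^k$, almost surely. Schauder's theorem, on the compact convex set of flows with the above H\"older bound, gives $m$ with $m_s=\cL(Y_s)$.
\end{proof}

\begin{theorem}\label{thm:nec}
Assume (A1)--(A3). If $g$ is law-invariant, then condition (C) holds.
\end{theorem}

\begin{proof}
We first obtain the local utilities from the behaviour of $g$ for large $z$. The form \eqref{form} is proved last.

\emph{Step 1: a conserved quantity.} Let $V$ be as in Definition \ref{def:LI}, and put $V_t=V\circ\Phi_{t,T}$. This function is continuous in $(t,\mu)$, and $V_t=V_0\circ\Phi_{t,0}$. Take a solution on $[s,t]$ and extend it to $[0,s]$ by solvability. We may continue it to time $T$ by the noise-free equation, either from time $s$ or from time $t$. The two resulting solutions have the same initial value, so
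\begin{equation}\label{conserved}
V_s(N_s)=V_t(N_t).
\end{equation}
Deterministic solutions give $V_t(\delta_y)=\chi_t(y)$. In particular $V_0(\delta_y)=y$.

Fix a unit vector $e$, and put $a_n(t,y,\mu)=n^{-2}g(t,y,ne,\mu)$. By (A1) and the Arzel\`a--Ascoli theorem, a subsequence converges uniformly on each $[0,T]\times[-R,R]\times\cP_R$. We restrict $n$ to this subsequence. The limit $a$ is continuous, and locally Lipschitz in $(y,\mu)$ uniformly in $t$. Define $u_{t,\mu}$ from $a$ by \eqref{scale}.

In Steps 2--4 we fix $R>0$ and $t\in(0,T)$. Constants depend on $R$ but not on $t$. Put
\[
v_\mu=\frac{u_{t,\mu}-u_{t,\mu}(-R)}{u_{t,\mu}(R)-u_{t,\mu}(-R)},\qquad\pi_p=(1-p)\delta_{-R}+p\,\delta_R.
\]
On $[-R,R]\times\cP_R$ we have $1/C\le v_\mu'\le C$, and $v_\mu,v_\mu'$ are Lipschitz in $\mu$.

\emph{Step 2: moving a small mass to $\pm R$.} Let $\mu=\kappa+\eps\sigma\in\cP_R$, where $\kappa\ge0$, $\sigma\in\cP_R$ and $0<\eps\le1$. We claim that, for some $p\in[0,1]$,
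\begin{equation}\label{sweep}
V_t(\mu)=V_t(\kappa+\eps\pi_p),\qquad|p-\langle v_\mu,\sigma\rangle|\le C\eps.
\end{equation}
Since $\cF_t$ is atomless, there are $A\in\cF_t$ with $P(A)=\eps$ and an $\cF_t$-measurable $\eta$ with law $\mu$ and conditional law $\sigma$ given $A$. Apply Lemma \ref{lem:fwd} with $z=ne$ and $n$ large. Consider the solution on $[t,t+1/n]$, and put $\tau_n=\tau\wedge(t+1/n)$. By \eqref{bmo1},
\begin{equation}\label{exit}
E[n^2(\tau_n-t)\,|\,A]\le C.
\end{equation}
Thus $P(|Y_{\tau_n}|<R\,|\,A)\le C/n$. On $A^c$, and on $A$ after $\tau_n$, the process $Y$ moves by at most $C/n$. It follows that $W(N_s,\mu)\le C(\eps+1/n)$ on $[t,t+1/n]$. It also follows that, along a further subsequence and for some $p\in[0,1]$,
\[
N_{t+1/n}\to\kappa+\eps\pi_p,\qquad E[v_\mu(Y_{\tau_n})|A]\to p.
\]
The equality in \eqref{sweep} now follows from \eqref{conserved} and continuity. By It\^o's formula,
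\[
E[v_\mu(Y_{\tau_n})|A]-\langle v_\mu,\sigma\rangle
=E\Big[\int_t^{\tau_n}n^2v_\mu'(Y_s)\big(a(t,Y_s,\mu)-a_n(s,Y_s,N_s)\big)ds\,\Big|\,A\Big].
\]
By \eqref{exit}, the right side is at most $C\eps+o(1)$ in absolute value. This proves the claim.

\emph{Step 3: moving all the mass to $\pm R$.} Let $\kappa\ge0$ be a measure on $[-R,R]$ of mass $1-\eps$, with $0\le\eps<1$, and let $p\in[0,1]$. For $s\in[0,1]$ and $0\le\beta\le1-(1-s)(1-\eps)$, put
\[
\mu(s,\beta)=(1-s)\kappa+\beta\delta_R+\big(1-(1-s)(1-\eps)-\beta\big)\delta_{-R}.
\]
Then $\mu(0,\eps p)=\kappa+\eps\pi_p$ and $\mu(1,\beta)=\pi_\beta$. Consider the scalar equation
\begin{equation}\label{ode}
\dot\beta(s)=\langle v_{\mu(s,\beta(s))},\kappa\rangle,\qquad\beta(0)=\eps p.
\end{equation}
Its right side is Lipschitz in $(s,\beta)$, uniformly in $\kappa$, and lies in $[0,1-\eps]$. So it has a unique solution on $[0,1]$, which stays in the allowed range.

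Apply \eqref{sweep} $k$ times, moving the measure $\kappa/k$ each time. We obtain numbers $\beta_0=\eps p,\beta_1,\dots,\beta_k$ such that $V_t(\mu(j/k,\beta_j))$ does not depend on $j$, and
\[
\big|\beta_{j+1}-\beta_j-k^{-1}\langle v_{\mu(j/k,\beta_j)},\kappa\rangle\big|\le Ck^{-2}.
\]
This is an Euler scheme for \eqref{ode}, so $\beta_k\to\beta(1)$. With $\psi(q):=V_t(\pi_q)$, we get
\begin{equation}\label{gamble}
V_t(\kappa+\eps\pi_p)=\psi(\beta(1)).
\end{equation}

For $\mu\in\cP_R$, let $\Pi(\mu)$ be the value of $\beta(1)$ for $\kappa=\mu$ and $\eps=0$. Then $V_t=\psi\circ\Pi$. The function $\Pi$ is continuous by Gronwall's lemma, with $\Pi(\delta_{-R})=0$ and $\Pi(\delta_R)=1$. Also $\psi(\Pi(\delta_y))=\chi_t(y)$ is strictly increasing in $y$. Hence $y\mapsto\Pi(\delta_y)$ is an increasing homeomorphism of $[-R,R]$ onto $[0,1]$, and $\psi$ is strictly increasing.

Therefore \eqref{sweep} holds with $\Pi$ in place of $V_t$, and \eqref{gamble} becomes $\Pi(\kappa+\eps\pi_p)=\beta(1)$. The flow of the Lipschitz equation \eqref{ode} is increasing and bi-Lipschitz. So for all $p,p'\in[0,1]$,
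\begin{equation}\label{transverse}
\Pi(\kappa+\eps\pi_{p'})-\Pi(\kappa+\eps\pi_p)=c\,\eps(p'-p)\quad\text{for some }c\in[1/C,C].
\end{equation}

\emph{Step 4: proof of \eqref{index}.} Let $\mu,\nu\in\cP_R$, $k\ge2$ and $\eps=1/k$. Put $\mu_j=\mu+j\eps(\nu-\mu)$. For $0\le j<k$,
\[
\mu_j=\kappa_j+\eps\mu,\qquad\mu_{j+1}=\kappa_j+\eps\nu,\qquad\kappa_j:=(1-(j+1)\eps)\mu+j\eps\nu\ge0.
\]
Apply \eqref{sweep} to both decompositions, and then \eqref{transverse}. This gives
\[
\Pi(\mu_{j+1})-\Pi(\mu_j)=c_j\eps\langle v_{\mu_j},\nu-\mu\rangle+O(\eps^2),\qquad c_j\in[1/C,C].
\]
Moreover $|\langle v_{\mu_j}-v_\mu,\nu-\mu\rangle|\le CW(\mu,\nu)^2$. Sum over $j$, and let $k\to\infty$ along a subsequence on which $\eps\sum_jc_j$ converges. We find that $\Pi$ satisfies \eqref{index} on $\cP_R$, with $u_{t,\mu}$ in place of $u_\mu$.

Applied to nearby Dirac masses, this inequality shows that the increasing function $y\mapsto\Pi(\delta_y)$ is bi-Lipschitz. Since $\psi(\Pi(\delta_y))=\chi_t(y)$, the function $\psi$ is bi-Lipschitz too. Hence $V_t=\psi\circ\Pi$ satisfies \eqref{index}. This holds for every $R$, with constants independent of $t\in(0,T)$. By continuity it also holds at $t=0$ and $t=T$.

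\emph{Step 5: identification of $g$.} Fix $t\in(0,T)$, $z\ne0$, $|y|<R$ and $\mu\in\cP_R$. For $\eps\in(0,1)$, put $\mu^\eps=(1-\eps)\mu+\eps\delta_y$. Choose an $\cF_t$-measurable $\eta$ with law $\mu^\eps$, equal to $y$ on an event $A\in\cF_t$ of probability $\eps$. Let $Y$ be given by Lemma \ref{lem:fwd}. Let $\tilde Y$ be the noise-free solution started from $\eta$ at time $t$, with laws $\tilde N$.

For small $\delta$, Gronwall's lemma gives $E|Y_s-\tilde Y_s|\le C\eps\sqrt\delta$ on $[t,t+\delta]$. Here $C$ may depend on $z$, but not on $\eps$ or $\delta$. By \eqref{conserved}, $V_{t+\delta}(N_{t+\delta})=V_{t+\delta}(\tilde N_{t+\delta})$. So Step 4, with $u=u_{t+\delta,\tilde N_{t+\delta}}$, yields
\[
|\langle u,N_{t+\delta}-\tilde N_{t+\delta}\rangle|\le C\eps^2\delta.
\]
By It\^o's formula, $\langle u,N_{t+\delta}-\tilde N_{t+\delta}\rangle$ equals
\[
E\,\mathbf 1_A\int_t^{(t+\delta)\wedge\tau}u'(Y_s)\big[a(t+\delta,Y_s,\tilde N_{t+\delta})|z|^2-(g-h)(s,Y_s,z,N_s)\big]ds+O(\delta^{3/2}),
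\]
where the error term is the difference of the two integrals of $u'h$. Divide by $\delta$ and let $\delta\to0$. Since $\tau>t$ on $A$, we obtain
\[
\eps\,u'_{t,\mu^\eps}(y)\,\big|a(t,y,\mu^\eps)|z|^2-(g-h)(t,y,z,\mu^\eps)\big|\le C\eps^2.
\]
Dividing by $\eps$ and letting $\eps\to0$ gives \eqref{form} for $t\in(0,T)$, and hence for all $t$. By (A3), $\partial_ya$ is continuous. So $a(t,\cdot,\cdot)$ is the index of $V_t$, and (C) holds.
\end{proof}

\begin{corollary}\label{cor}
Sending a regular certainty equivalent $V$ with index $a$ to the driver $a(y,\mu)|z|^2$ is a bijection onto the set of law-invariant drivers that satisfy (A1)--(A3) and $h=0$. The corresponding solution satisfies $Y_0=V(\cL(\xi))$.
\end{corollary}

\begin{proof}
If $h=0$, then $\Phi_{t,0}$ is the identity. By Theorem \ref{thm:suff}, the driver $a|z|^2$ is law-invariant and determines $V$ through $Y_0$. Conversely, Theorem \ref{thm:nec} gives \eqref{form}, and $a$ does not depend on $t$ because the index is unique.
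\end{proof}

\section{Mean-field law-invariant risk measures}

\noindent Let $V$ be a regular certainty equivalent with index $a$. As in \cite{AC}, put $\varphi_t(\xi)=-Y_t$, where $Y$ solves \eqref{bsde} with driver $a|z|^2$. By uniqueness, $\varphi$ is time-consistent: $\varphi_s(-\varphi_t(\xi))=\varphi_s(\xi)$ for $s\le t$.

Call $V$ \emph{cash-additive} if $V(\cL(\xi+c))=V(\cL(\xi))+c$ for all $c\in\R$. In that case, uniqueness of the index gives
\begin{equation}\label{shift}
a(y+c,\cL(\xi+c))=a(y,\cL(\xi)).
\end{equation}
Hence $\varphi_t(\xi+c)=\varphi_t(\xi)-c$ for all $t$ and all real $c$. This is translation invariance in the sense of \cite{AC}. The next result shows how large this class is.

\begin{proposition}\label{prop:dense}
Let $V:\cP\to\R$ be continuous, nondecreasing for $\preceq$ and cash-additive, with $V(\delta_0)=0$. There are cash-additive regular certainty equivalents $V^n$ that converge to $V$ uniformly on each $\cP_R$.
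\end{proposition}

\begin{proof}
The function $x\mapsto V(\frac1n\sum_i\delta_{x_i})$ on $\R^n$ is nondecreasing and commutes with the addition of constants. So it is $1$-Lipschitz for the maximum norm. Its mollification $G_n$ at scale $1/n$ has the same properties and differs from it by at most $1/n$.

Let $f_\mu$ be the density of $\mu*\mathcal N(0,n^{-2})$, and let $q_i(\mu)$ be the quantile of order $i/(n+1)$ of this law, for $1\le i\le n$. Each $q_i$ is cash-additive. For $\mu\in\cP_R$ we have $|q_i(\mu)|\le R+1$, and $f_\mu(q_i(\mu))$ is bounded below in terms of $n$ and $R$. By the implicit function theorem, $q_i$ has linear derivative
\[
y\mapsto-\Psi\big(n(q_i(\mu)-y)\big)/f_\mu(q_i(\mu)),
\]
where $\Psi$ is the standard normal distribution function. This function is increasing in $y$, and all its $y$-derivatives are locally Lipschitz in $(y,\mu)$. Put
\[
V^n(\mu)=(1-\tfrac1n)\,G_n(q_1(\mu),\dots,q_n(\mu))+\tfrac1n\bar\mu-c_n,
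\]
with $c_n$ chosen so that $V^n(\delta_0)=0$. By Lemma \ref{lem:index}(a), $V^n$ is a cash-additive regular certainty equivalent.

The distribution functions of $\frac1n\sum_i\delta_{q_i(\mu)}$ and $\mu*\mathcal N(0,n^{-2})$ differ by at most $1/n$. Hence $W(\frac1n\sum_i\delta_{q_i(\mu)},\mu)\le(2R+3)/n$. Since $V$ is uniformly continuous on $\cP_{R+1}$, we get $V^n+c_n\to V$ uniformly on $\cP_R$. Taking $\mu=\delta_0$ gives $c_n\to0$.
\end{proof}

This does not contradict \cite{KS,BDMS}, where the risk measures are \emph{local}: if $\xi=\xi'$ on $A\in\cF_t$, then $\varphi_t(\xi)=\varphi_t(\xi')$ on $A$. The following proposition shows what remains true at positive times. Monotonicity in the mean-field variable is the classical sufficient condition for comparison in the Lipschitz case \cite{BLP}.

\begin{proposition}\label{prop:comp}
For the driver $a(y,\mu)|z|^2$, the following hold.
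\begin{enumerate}[(i)]
\item $\varphi_t$ is nonincreasing in $\xi$ for every $t$ if and only if $a(y,\cdot)$ is nondecreasing for $\preceq$, for every $y$.
\item $\varphi$ is local if and only if $a$ does not depend on $\mu$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $a(y,\mu)>k>k'>a(y,\mu')$, with $k,k'\ne0$. Fix $t\in(0,T)$ and $A\in\cF_t$ with $P(A)=\eps$. On $A^c$, let $\xi,\xi'$ be $\cF_t$-measurable with conditional laws $\mu,\mu'$, chosen so that $\xi\le\xi'$ if $\mu\preceq\mu'$. On $A$, let $\xi=\xi'=y+\eps\,\mathrm{sgn}(B^1_T-B^1_t)$.

The process $Y$ is a martingale under an equivalent measure. So for $s\ge t$ we have $Y_s=\xi$ on $A^c$ and $|Y_s-y|\le\eps$ on $A$, and likewise for $Y'$. For small $\eps$ it follows that $a(Y_s,N_s)\ge k$ and $a(Y'_s,N'_s)\le k'$ on $A$. Then, on $A$ and from time $t$, $e^{2kY}/k$ is a supermartingale and $e^{2k'Y'}/k'$ is a submartingale. Hence, on $A$ and for small $\eps$,
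\[
Y_t\ge y+\frac{\log\cosh(2k\eps)}{2k}>y+\frac{\log\cosh(2k'\eps)}{2k'}\ge Y'_t.
\]
This proves necessity in both (i) and (ii).

If $a$ does not depend on $\mu$, then $Y_t=u^{-1}(E[u(\xi)|\cF_t])$, which is local.

Finally, let $a(y,\cdot)$ be nondecreasing and $\xi\le\xi'$. Run the construction of Proposition \ref{prop:wp} for both terminal values, with a common $R$ and with intervals on which \eqref{short} holds for both. Suppose that $\eta\le\eta'$ at the end of such an interval. Take flows $m,m'$ in the respective sets $\cK$, with $m_s\preceq m'_s$. In the notation of Step 2 of that proof,
\[
\Gamma\le b(s,Y,m)|\zeta|^2-b(s,Y',m)|\zeta'|^2.
\]
The same estimate, applied to $\Delta^+$, now has no term in $w$ and gives $\Delta^+=0$. So the frozen solutions are ordered. The Picard iterates started from the constant flows are therefore ordered, and so are their limits. Induction over the intervals gives $Y\le Y'$.
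\end{proof}

For instance, take the shortfall of Example \ref{ex}(2) with $\ell'(x)=1/(1+e^x)$. Both $\ell$ and $\log\ell'$ are concave. Thus $\varphi$ is time-consistent, translation-invariant and monotone at all times, and $\varphi_0$ is a law-invariant convex risk measure that is not entropic.

\subsection{Drivers depending on the expected value}

\noindent The risk measure of \cite{AC} depends on $N_t$ only through $E[Y_t]$. For this kind of interaction the answer is explicit.

\begin{theorem}\label{thm:mean}
Let $g$ satisfy (A1)--(A3) and $h=0$, and let it depend on $\mu$ only through $\bar\mu$. Then $g$ is law-invariant, with $\varphi_0$ translation-invariant, if and only if $g=a_{\gamma,\theta}|z|^2$ for some $\gamma\ne0$ and $\theta\in[0,1]$, where $a_{\gamma,\theta}$ is given by \eqref{logistic}. In that case $\varphi_0$ is given by \eqref{family}.
\end{theorem}

\begin{proof}
Sufficiency and \eqref{family} follow from Example \ref{ex}(3) and Corollary \ref{cor}.

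Conversely, Corollary \ref{cor} and \eqref{shift} show that $g=\alpha(y-\bar\mu)|z|^2$, where $\alpha\in C^1$ and $\alpha(y-\bar\mu)$ is the index of some $V$. Put $f=u_{\delta_0}$. Then $u_\mu$ is an increasing affine function of $f(\cdot-\bar\mu)$. If $f$ is affine, then $g=0$, which is the case $\theta=0$. Assume from now on that $f$ is not affine.

If $\nu,\nu'\in\cP_R$ have the same mean $m$, the local utility is constant on the segment between them. Lemma \ref{lem:index}(b) gives
\begin{equation}\label{hyper}
|\langle f(\cdot-m),\nu-\nu'\rangle|\le C|V(\nu)-V(\nu')|.
\end{equation}
It also shows that $V(\nu)=V(\nu')$ when the left side vanishes.

Let $\mu,\mu'$ be centered, with $\langle f,\mu\rangle=\langle f,\mu'\rangle=k$. Then $V(\mu)=V(\mu')$. There is $\sigma\in\cP$ with $\langle f,\sigma\rangle=k$ and $\bar\sigma\ne0$. Otherwise the two-point argument of Lemma \ref{lem:index}(c) would make the identity function a multiple of $f-k$. Put
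\[
\mu_\eps=(1-\eps)\mu+\eps\sigma,\qquad\mu'_\eps=(1-\eps)\mu'+\eps\sigma.
\]
By \eqref{index}, both $V(\mu_\eps)$ and $V(\mu'_\eps)$ equal $V(\mu)+O(\eps^2)$. Both laws have mean $\eps\bar\sigma$, so \eqref{hyper} gives
\[
O(\eps^2)=\langle f(\cdot-\eps\bar\sigma),\mu-\mu'\rangle=-\eps\bar\sigma\langle f',\mu-\mu'\rangle+O(\eps^2).
\]
Hence $\langle f',\mu-\mu'\rangle=0$.

Every finitely supported signed measure that annihilates $1$, $x$ and $f$ is a multiple of such a difference $\mu-\mu'$. Indeed, one adds the same atom to its positive and negative parts to center them, and then normalizes. So every such measure annihilates $f'$. By linear algebra, $f'(x)=c_0+c_1x-\gamma f(x)$ for some constants. Thus $f''=c_1-\gamma f'$, with $f'(0)=1$.

The function $f'$ is nonconstant and positive on all of $\R$. This excludes $\gamma=0$ and gives $f'(x)=\theta e^{-\gamma x}+1-\theta$ with $0<\theta\le1$. Then $\alpha=f''/(2f')$ yields \eqref{logistic}.
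\end{proof}

For $\gamma>0$, the risk measures \eqref{family} are convex. They interpolate between the expected loss, at $\theta=0$, and the entropic risk measure, at $\theta=1$.

We end with the discounted driver of \cite{AC},
\begin{equation}\label{disc}
g(t,y,z,\mu)=-r_1(t)y-r_2(t)\bar\mu+F(t,z).
\end{equation}
We take $r_1,r_2$ continuous, and $F$ deterministic and such that (A1) holds. Then (A2) and (A3) hold as well. Put $\Lambda_i(t)=\int_0^tr_i(s)ds$.

\begin{theorem}\label{thm:disc}
The driver \eqref{disc} is law-invariant if and only if
\[
F(t,z)=F(t,0)-\frac\gamma2e^{-\Lambda_1(t)}|z|^2
\]
for a constant $\gamma$, and either $\gamma=0$ or $r_2\equiv0$.
\end{theorem}

\begin{proof}
The noise-free equation is linear. The map $\Phi_{t,0}$ sends $\cL(\eta)$ to the law of
\[
e^{-\Lambda_1(t)}\big(\eta+(e^{-\Lambda_2(t)}-1)E[\eta]\big)+\int_0^te^{-\Lambda_1(s)-\Lambda_2(s)}F(s,0)ds.
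\]
Suppose that $g$ is law-invariant. By Theorem \ref{thm:nec}, $F(t,z)=F(t,0)+a(t)|z|^2$. Put $\gamma=-2a(0)$. By Corollary \ref{cor}, the only regular certainty equivalent with index $-\gamma/2$ is $V_0(\mu)=-\gamma^{-1}\log\langle e^{-\gamma\,\cdot},\mu\rangle$, read as $\bar\mu$ if $\gamma=0$. With $\gamma_t=\gamma e^{-\Lambda_1(t)}$, the function $V_t=V_0\circ\Phi_{t,0}$ has a linear derivative $U$ such that
\[
U'_\mu(y)=e^{-\Lambda_1(t)}\Big(\frac{e^{-\gamma_ty}}{\langle e^{-\gamma_t\,\cdot},\mu\rangle}+e^{-\Lambda_2(t)}-1\Big).
\]
By Lemma \ref{lem:index}(c), this is a multiple of $e^{2a(t)y}$. If $\gamma=0$, it follows that $a(t)=0$. If $\gamma\ne0$, linear independence of exponentials gives $\Lambda_2(t)=0$ and $2a(t)=-\gamma_t$, for every $t$.

Conversely, in both cases the same formula for $U'$ and Lemma \ref{lem:index}(a) give condition (C). So Theorem \ref{thm:suff} applies.
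\end{proof}

In particular, if the mean-field rate $r_2$ is not identically zero, the discounted risk measure is law-invariant only when its driver does not depend on $z$.

\end{document}
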